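# Sensor Noise Determines the Complexity of Qualitative Dec-POMDPs with Deterministic Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Qualitative Dec-POMDPs ask whether a team of partially informed agents can guarantee reaching a goal. We classify the complexity of this question for flat models with deterministic transitions and absorbing goals. The classification covers every fixed number of agents and every fixed finite noisy sensor, whose errors may be correlated across agents. Noise-free private observations are unrestricted. With the horizon bounded by the number of states, planning is NP-complete, PSPACE-complete or NEXP-complete, according to a computable property of the sensor. With no horizon bound, planning is decidable exactly when the noise that the agents cannot ignore is *layered*. It is then $k$-EXPSPACE-complete, where $k$ is the number of non-public layers. For layered sensors we give a finite, exact belief state for the team, and hence a sound and complete compilation to classical planning. For all other sensors no computable compilation of this kind exists.

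## Introduction

A team that plans under partial observability faces uncertainty about the initial state, the effects of its actions, and the errors of its sensors. Brafman, Shani and Zilberstein (2013) introduced the qualitative Dec-POMDP (QDec-POMDP) to study such planning without probabilities. They proved it NEXP-complete, as Bernstein et al. (2002) had for Dec-POMDPs, and solved deterministic instances by a sound but incomplete translation to classical planning. They asked which variants of the model are easier, and suggested deterministic transitions as a candidate. They also noted that they knew of no way to truncate histories to belief states without losing completeness.

We settle both questions for flat models with deterministic transitions and absorbing goals. Fix the number of agents and a finite noisy sensor, and allow arbitrary noise-free private observations in addition. The complexity depends only on the *core* of the sensor, which is what remains once ignorable noise is removed.

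| Core of the sensor | Horizon at most the number of states | Unbounded horizon |
|---|---|---|
| Noiseless | NP-complete | PSPACE-complete |
| Public noise only | PSPACE-complete | PSPACE-complete |
| Layered, of depth $k\ge1$ | NEXP-complete | $k$-EXPSPACE-complete |
| Not layered | NEXP-complete | Undecidable |

Roughly, a sensor is layered if its noise consists of announcements to a nested sequence of groups of agents. The hardness results hold for *every* sensor in the given row.

The first row is a routine extension of results on deterministic POMDPs (Littman 1996; Bonet 2009). Besse and Chaib-draa (2009) introduced probabilistic models with deterministic transitions and noisy observations, and Fijalkow et al. (2026) showed that their single-agent reachability values can be approximated. You et al. (2025) give a solver for teams whose observations are also deterministic. None of these works classifies sensors for teams.

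With nondeterministic transitions, team games are undecidable in general, and decidable at non-elementary cost when the agents' information is hierarchical (Peterson and Reif 1979; Pnueli and Rosner 1990). Finkbeiner and Schewe (2005) characterized the decidable communication architectures. Later classes require that hierarchical information recur (Berwanger, Mathew and van den Bogaard 2018) or that common knowledge of the state recur (Berwanger and Mathew 2017). Layered problems need neither. Only the noise is ordered, and the agents may hold incomparable information forever.

We borrow several ideas. Tracking a team's knowledge up to homomorphic equivalence is due to Berwanger, Kaiser and Puchala (2011), and cores come from graph theory (Hell and Nešetřil 1992). Comparing machine configurations across indistinguishable runs, and nesting counters, go back to Peterson and Reif. Our use of reports recalls the echo phase of Bernstein et al. The new difficulty is that a deterministic environment makes no choices after the first step. Every later choice must come from sensor errors, which reach the state only if the agents report them.

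The next section defines sensors and layering. We then construct the finite belief state, show how agents can be forced to report their noise, and prove the remaining bounds, first without and then with a horizon limit.

## Model Definition

Let $I=\{1,\dots,m\}$ be the set of agents, and write $[j]=\{1,\dots,j\}$.

**Definition 1.** A *sensor* $\Sigma$ consists of a finite set $X$ of *stimuli*, finite observation sets $O_1,\dots,O_m$, and a set $F\subseteq X\times O_1\times\dots\times O_m$ of *readings*. We write a reading as $f=(x(f),f_1,\dots,f_m)$. Every stimulus and every observation occurs in some reading.

**Definition 2.** A *$\Sigma$-problem* has finite sets of states $S$, initial states $b_0\subseteq S$, absorbing goal states $G\subseteq S$ and actions $A_i$, and a transition function $\delta:S\times\prod_iA_i\to S$. Each state $s$ carries a stimulus $x(s)$ and an arbitrary *signal* $e_i(s)$ for each agent. When $s$ is entered, a reading $f$ with stimulus $x(s)$ is chosen nondeterministically, and agent $i$ observes $(e_i(s),f_i)$.

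Every QDec-POMDP with deterministic transitions and absorbing goals has this form for some $\Sigma$, once the last joint action is recorded in the state. Several sensors can be combined by taking the disjoint union of their stimuli.

A local policy maps an agent's observation history to an action. A *run* is a finite execution of a joint policy. A joint policy is a *solution of horizon $T$* if all its runs of length $T$ end in $G$.

We fix $m$ and $\Sigma$. The input is a $\Sigma$-problem given by explicit tables. $\mathrm{PLAN}(\Sigma)$ asks for a solution of any horizon. $\mathrm{BPLAN}(\Sigma)$ asks for one of a given horizon $T\le|S|$. Adding dummy states allows any polynomial horizon.

An *endomorphism* of $\Sigma$ is a tuple of maps $\alpha_i:O_i\to O_i$ such that $\alpha(f)=(x(f),\alpha_1(f_1),\dots,\alpha_m(f_m))$ is a reading whenever $f$ is. The *core* of $\Sigma$ is the image of an endomorphism with the fewest readings in its image. By minimality, every endomorphism of the core permutes its readings and each of its observation sets. We call these endomorphisms *automorphisms*.

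**Lemma 1.** *Replacing $\Sigma$ by its core does not change whether a problem has a solution of horizon $T$.*

*Proof.* The core's readings are readings of $\Sigma$, so a solution for $\Sigma$ works for the core. Conversely, if the core is the image of $\alpha$, each agent can apply $\alpha_i$ to what it senses and follow a solution for the core. □

From now on $\Sigma$ is a core. For a group $J\subseteq I$, two readings are *$J$-adjacent* if they agree at some agent of $J$. Their stimuli may differ. This relation defines *$J$-connected* readings and *$J$-components* of $F$. For distinct readings $f,f'$ with the same stimulus, the set $\{i:f_i\ne f'_i\}$ is called their *audience*.

**Definition 3.** $\Sigma$ is *layered* if the agents can be numbered so that, for every $j$, any two $[j]$-connected readings with the same stimulus agree at agent $j$. Its *depth* is the number of distinct audiences other than $I$. It is *public* if distinct readings with the same stimulus are never $I$-connected, and *noiseless* if each stimulus has one reading.

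In a layered sensor, readings with the same stimulus that agree at agent $i$ agree at every $j\ge i$. So every audience has the form $[j]$. It follows that the public sensors are exactly the layered sensors of depth 0.

**Example 1.** Let $X=\{1,2,3\}^k$. The sensor picks $y\in\{1,2,3\}^k$ with $y_\ell\ne x_\ell$ for all $\ell$. Agent $i\le k$ observes $(y_i,\dots,y_k)$, and agent $k+1$ observes nothing. This is a layered core of depth $k$.

**Example 2.** Two agents observe bits whose parity is the stimulus. This core has the single audience $I$. It is not layered, because all four readings are $I$-connected.

## Belief States and Compilation

### Team Beliefs

A *team belief* $M$ is a finite set of worlds, each labeled with a state, together with an equivalence relation $\sim_i$ for each agent. The initial belief $M_0$ is $b_0$ with all relations total.

A *decision rule* assigns an action of agent $i$ to each class of $\sim_i$. Applying it updates the state of every world by $\delta$. Observation then replaces $M$ by $M\otimes F$, where for $D\subseteq F$,

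$$M\otimes D=\{(w,f): w\in M,\ f\in D,\ x(f)=x(w)\}.$$

Here $(w,f)$ has the state of $w$, and $(w,f)\sim_i(w',f')$ means that $w\sim_iw'$, $e_i(w)=e_i(w')$ and $f_i=f'_i$.

Starting from $M_0$, worlds are runs and classes are observation histories. So a solution of horizon $T$ exists exactly when some $T$ decision rules lead to a belief containing only goal states.

Suppose a map $M\to M'$ preserves states and relations. A decision rule on $M'$ pulls back to $M$, and the map extends to the successors. Thus $M$ is solvable in $T$ steps whenever $M'$ is. Beliefs with such maps in both directions are therefore interchangeable.

### A Potential for Team Beliefs

For the rest of this section $\Sigma$ is layered, with the numbering of Definition 3. Call level $j$ *noisy* if $[j]$ is an audience. Put $g_j(t)=(|F|+1)^t-1$ if level $j$ is noisy, and $g_j(t)=t$ otherwise.

The $[j]$-components of a belief are its components under $\sim_1,\dots,\sim_j$. Define $\Psi_0(M)=|M|$ and

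$$P_j(M)=\Psi_{j-1}(M)^3+|{\sim_j}|,\qquad \Psi_j(M)=\sum_K g_j(P_j(K)),$$

where $|{\sim_j}|$ counts ordered pairs and $K$ ranges over the $[j]$-components. These quantities ignore the states, and all are at least $|M|$. We have $\sum_KP_j(K)\le P_j(M)$, and $g_j$ is increasing and superadditive. Hence $\Psi_j(M)\le g_j(P_j(M))$.

A *$j$-map* is a map between beliefs that preserves $\sim_1,\dots,\sim_j$. It is a *$j$-isomorphism* if it has an inverse $j$-map. A $j$-map $M'\to M$ is *$j$-shrinking* if it is a $j$-isomorphism or $\Psi_j(M')<\Psi_j(M)$. Compositions and disjoint unions of $j$-shrinking maps are $j$-shrinking.

**Lemma 2.** *Let $K$ be $[j]$-connected. Let $K'\to K$ be a $j$-map that is $(j-1)$-shrinking but is not a $j$-isomorphism. Then $P_j(K')<P_j(K)$, and the map is $j$-shrinking. Moreover, every injective $j$-map between beliefs is $j$-shrinking.*

*Proof.* If the map is a $(j-1)$-isomorphism, then $\Psi_{j-1}$ is unchanged and $K'$ has strictly fewer $\sim_j$ pairs. Otherwise put $\psi=\Psi_{j-1}(K)$. Then $|K'|\le\Psi_{j-1}(K')\le\psi-1$, so

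$$P_j(K')\le(\psi-1)^3+(\psi-1)^2<\psi^3\le P_j(K).$$

In both cases $\Psi_j(K')\le g_j(P_j(K'))<g_j(P_j(K))=\Psi_j(K)$.

The last claim is clear for $j=0$. It follows by induction on $j$, applying the first part over each $[j]$-component of the target. □

**Lemma 3.** *Let $0\le j\le m$. Let $D$ be a $[j+1]$-component of $F$ if $j<m$, and let $D=F$ if $j=m$. For every belief $M$ one can compute $M'\subseteq M\otimes D$ such that the projection $M'\to M$ is $j$-shrinking, and some $j$-map $M\otimes D\to M'$ commutes with the projections.*

*Proof.* We use induction on $j$. For $j=0$, readings of $D$ with the same stimulus agree at agent 1, so they are equal. The projection is injective, and we take $M'=M\otimes D$.

Let $j\ge1$. We may treat each $[j]$-component $K$ of $M$ separately. For each $[j]$-component $C\subseteq D$, let $K_C$ be the set of worlds of $K$ whose stimulus occurs in $C$. The sets $K_C\otimes C$ partition $K\otimes D$, and none of $\sim_1,\dots,\sim_j$ links two of them.

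The induction hypothesis for $K_C$ and $C$ gives a *piece* $K'_C$ and a $(j-1)$-map $K_C\otimes C\to K'_C$ commuting with the projections. Within $C$, the observation $f_j$ is a function of the stimulus, so this map also preserves $\sim_j$. The projection $K'_C\to K_C\subseteq K$ is $(j-1)$-shrinking by Lemma 2.

If some piece projects to $K$ by a $j$-isomorphism, keep only that piece. Send each $(w,f)\in K\otimes D$ to the element of the piece above $w$. This is a $j$-map, and we are done.

Otherwise keep all the pieces, with the maps already found. It remains to show that their union is $j$-shrinking over $K$.

- If level $j$ is noisy, Lemma 2 bounds $\Psi_j$ of the union by $|F|\,g_j(P_j(K)-1)$, which is less than $g_j(P_j(K))$.
- If level $j$ is not noisy, two readings of $D$ with the same stimulus agree at $j$. Indeed, their audience is an initial segment contained in $[j]$, and it is not $[j]$. So the sets $K_C$ are disjoint. The union of the pieces projects to $K$ through the injective map $\bigsqcup_CK_C\to K$. This projection is $(j-1)$-shrinking, and hence $j$-shrinking by Lemma 2. □

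### The Compilation

We write $k$-EXPSPACE for space bounded by a $k$-fold exponential of a polynomial. In particular, 0-EXPSPACE is PSPACE.

**Theorem 1.** *Let $\Sigma$ be a layered core of depth $k$. Every $\Sigma$-problem can be effectively translated into a finite classical planning problem that has a plan of length $T$ exactly when the original has a solution of horizon $T$. Moreover, $\mathrm{PLAN}(\Sigma)\in k\text{-EXPSPACE}$.*

*Proof.* After each decision rule, replace $M\otimes F$ by the subset $M'$ of Lemma 3 with $j=m$. The two are interchangeable. The potential $\Psi_m$ never increases, so every belief reached has at most $\Psi_m(M_0)$ worlds. These beliefs, up to isomorphism, are the states of the classical problem, and decision rules are its actions.

For the space bound, note that the $I$-components of a belief can be solved separately, because goals are absorbing. Given a connected belief $M$, accept if all its states are goals. Otherwise guess a decision rule and compute $M'$. If $M'\to M$ is an $m$-isomorphism, continue with $M'$. If not, solve the components of $M'$ recursively, one at a time.

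In the recursive case, each component lies in a piece that does not project by an $m$-isomorphism. By Lemma 2 it has smaller $P_m$ than $M$. So the recursion depth, and the size of every connected belief encountered, are at most $P_m(M_0)$.

We have $P_j\le2\Psi_{j-1}^3$ and $\Psi_j\le g_j(P_j)$, and exactly $k$ of the levels below $m$ are noisy. Hence $P_m(M_0)$ is at most a $k$-fold exponential of a polynomial in $|b_0|$. Savitch's theorem removes the guessing. □

## Forcing the Agents to Report Noise

We describe $\Sigma$-problems as *referees*. A referee is a deterministic finite-state machine whose initial state is hidden from the agents. It reads actions and chooses stimuli and signals. It may *release* a run by entering the goal, or *reject* it by entering a dead end. Other runs are *live*. A joint policy is *safe* if none of its runs is rejected. Signals are blank unless stated otherwise.

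In an *idle step* the referee applies one fixed stimulus. When we construct policies, the agents ignore the resulting reading. When we analyze a given policy, we consider only runs in which one fixed reading occurs at all idle steps.

In a *draw* the referee applies a stimulus, and each agent's next action *reports* an element of $O_i$. The referee rejects unless the reports form a reading with the applied stimulus. Reporting truthfully always passes this check.

A *cell* is a family of live runs, one for each value $h\in X$ of a hidden register, that no agent can distinguish. A draw *tests* the cell if it applies the stimulus $h$.

**Lemma 4.** *Under a safe policy, the agents' maps from observations to reports at a tested cell form an automorphism of $\Sigma$.*

*Proof.* Each agent has the same history throughout the cell, so it uses a single map $\alpha_i:O_i\to O_i$. Every reading $f$ can occur, in the run with $h=x(f)$. By safety, $\alpha(f)$ is a reading. So $\alpha$ is an endomorphism of a core. □

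A test may reveal the register, so we use each cell only once. The next construction obtains many bits from a supply of cells.

Fix distinct readings $f^0,f^1$ with the same stimulus $x$, and an agent $r$ in their audience, called the *reader*. A *stock* is a family of live runs $w(p,\lambda,h)$ of equal length, with a position $p\in[N]$, a parameter $\lambda$ and a register $h\in X$. Each agent's history must depend only on $p$. In addition, one of the following must hold:

1. No agent's history depends on $p$ either.
2. $\Sigma$ is layered, the audience is $[r]$, and any two consecutive positions are indistinguishable to some agent of $[r]$.

The referee *spends* the stock in $N-1$ rounds, each containing one draw. In round $t$, position $t$ is tested and then released. Later positions receive the stimulus $x$. If the reader reports $f^b_r$ there, the referee reads the bit $z_t=b$. Any other valid report releases the run. A round may also contain idle steps, with signals that depend only on $t$, $\lambda$ and the bits read so far.

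**Lemma 5.** *Fix a safe policy. For every $t<N$ and $z\in\{0,1\}^t$, the runs at positions $p>t$ have live extensions through round $t$ in which the referee reads $z$, such that:*

*(a) for fixed $z$ and $\lambda$, all these extensions have the same readings and signals;*

*(b) agent $i$'s observations in these rounds are determined by its signals and by $f_i^{z_1},\dots,f_i^{z_t}$.*

*Proof.* We use induction on $t$. Fix $\lambda$ and the first $t-1$ bits. The runs at position $t$ form a cell, and Lemma 4 gives an automorphism $\alpha$. To obtain $z_t=b$, extend all runs at later positions by the reading $\alpha^{-1}(f^b)$, which has stimulus $x$.

On that reading, the run at position $t$ with $h=x$ reports $f^b$. Under condition 1, all later positions do the same. Under condition 2, the reports at consecutive positions are $[r]$-adjacent readings with stimulus $x$. By layering, they all agree with $f^b$ at $r$. This proves (a).

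Agent $i$ observes $\alpha_i^{-1}(f^b_i)$. The map $\alpha_i$ is determined by the agent's history at position $t$, which by induction is determined by the data in (b). □

## Complexity with an Unbounded Horizon

### Sensors That Are Not Layered

For a group $J$, a *$J$-path* is a sequence of live runs of equal length in which any two consecutive runs are indistinguishable to some agent of $J$.

A *stretching phase* is a referee that works in rounds. After each round the agents of $J$ vote on whether to stop, and a split vote is rejected. When they stop, some runs are marked *left* and some *right*. We require two properties.

- **Connection.** If a safe policy eventually stops in all runs that are not released, then some $J$-path of stopped runs joins a left run to a right run.
- **Separation.** For every $n$, some safe policy stops all live runs at the same time, with every such path longer than $n$.

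**Lemma 6.** *If $\Sigma$ has a stretching phase, then $\mathrm{PLAN}(\Sigma)$ is undecidable.*

*Proof.* Given a deterministic Turing machine, append a phase of idle steps. Each agent of $J$ spells out a machine configuration, and all must finish together. The referee checks that any two of the configurations are equal or that one is the successor of the other. In left runs they must all be the initial configuration, and in right runs they must all be halting. These checks need finite memory. The run is released if they pass, and rejected otherwise.

Suppose there is a solution. Along the path given by Connection, consecutive runs share an agent's configuration. The machine halts from a configuration exactly when it halts from that configuration's successor. So it halts from the initial configuration.

Conversely, suppose the computation is $c_0,\dots,c_n$, padded to a common length, with $c_n$ halting. Use the policy given by Separation. Each agent finds the least distance $d$ from a left run to a live run consistent with its own history, and spells $c_{\min(d,n)}$. In a run at distance $d'$, every agent has $d\in\{d'-1,d'\}$, so all checks pass. □

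**Theorem 2.** *If the core $\Sigma$ is not layered, then $\mathrm{PLAN}(\Sigma)$ is undecidable.*

*Proof.* We construct a stretching phase in two cases.

**Case 1: two audiences are incomparable.** Rename the agents so that $f^0,f^1$ have the same stimulus $x$, differ at agent 1 and agree at agent 2. A second pair of readings has these roles exchanged. Let $J=\{1,2\}$.

The hidden initial state consists of $a,b\in\{0,\dots,5\}$, a register $h\in X$, and a bit $\beta$. In $t$ rounds the referee generates a $t$-bit number $z$, least significant bit first. We maintain that, under any safe policy that has not yet stopped, there are live runs $w(z,\beta,a,b,h)$ for all values of the arguments, such that:

- agent 1's history depends only on $(z,a)$;
- agent 2's history depends only on $(z+\beta\bmod2^t,\ b)$;
- no agent's history depends on $h$.

A *split of $a$* is the following draw. Runs with $a=0$ or $b=0$ are tested and released. The others receive the stimulus $x$. They survive only if agents 1 and 2 report $(f^c_1,f^c_2)$ for some bit $c$, and the referee then replaces $a$ by $(a,c)$.

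A split preserves the invariant. Each history of agent 1 occurs in a tested cell with $b=0$, and each history of agent 2 in one with $a=0$. By Lemma 4, both agents use bijective report maps. Consider an untested run. The two maps send the set $\{(f_1,f_2):x(f)=x\}$ injectively into itself, and hence onto itself. So for each $c$, some reading produces the reports $(f^c_1,f^c_2)$, and we can choose it independently of $h$.

Agent 1's new observation is determined by its old history and $c$. Agent 2's is determined by its old history alone, since $f^0_2=f^1_2$. This proves the invariant for the new ranges.

If $a$ and $b$ had $A$ and $B$ values, they now have $2(A-1)$ and $B-1$ values, which we renumber from 0. A split of $b$ is symmetric. Each round performs two splits of $a$ and one of $b$:

$$(6,6)\to(10,5)\to(18,4)\to(17,6).$$

The referee releases five values of $a$. It writes the other twelve as a new value in $\{0,\dots,5\}$ together with the next bit of $z$. It signals that bit to agent 1, and the next bit of $z+\beta$ to agent 2. For this it need only remember a carry. The invariant is restored.

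On stopping, the referee releases the runs with $z+\beta=2^t$. Among runs with $\beta=0$, it marks those with $z=0$ left and those with $z=2^t-1$ right.

For fixed $(z,\beta)$, the runs of the invariant are $J$-connected. Agent 1 links $(z,0)$ to $(z,1)$, and agent 2 links $(z,1)$ to $(z+1,0)$. So the whole family votes alike, and Connection holds. The signals ensure that $z$ changes by at most 1 along each step of a $J$-path. Truthful reporting for enough rounds therefore gives Separation.

**Case 2: the audiences form a chain.** Number the agents so that all audiences are initial segments. Since $\Sigma$ is not layered, for some $J=[j]$ there are $J$-connected readings $f^0,f^1$ with the same stimulus $x$ and $f^0_j\ne f^1_j$. By the numbering,

$$\text{$J$-adjacent readings with the same stimulus agree at } j. \tag{1}$$

The initial state consists of a register $h$ and a mark, left or right. Each round is one draw. Right runs are tested and lose their mark. All other runs receive the stimulus $x$. A left run stays left if agent $j$ reports $f^0_j$, becomes right if it reports $f^1_j$, and otherwise loses its mark. No run is released.

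For Connection, we maintain a left cell and a right cell joined by a $J$-path whose interior is unmarked. This holds initially, and it makes the votes in both cells agree.

Let $\alpha$ be the automorphism at the tested right cell. We may let the path end in that cell's run with $h=x$. For $c=0,1$, extend the whole path and the left cell by the reading $\alpha^{-1}(f^c)$. By (1), agent $j$ reports $f^c_j$ all along copy $c$. So the left cell yields a left cell in copy 0 and a right cell in copy 1.

The extensions of the tested cell contain every reading. They join the ends of the two copies, because $\alpha^{-1}(f^0)$ and $\alpha^{-1}(f^1)$ are $J$-connected. The interior of the new path is unmarked, so the invariant is restored.

For Separation, let the agents report truthfully. Let $d$ be the distance between left and right runs before a round. Initially $d=1$. A path from a new left run to a new right run starts and ends in extensions of old left runs, and agent $j$'s latest observation changes along it. By (1), the path must visit an extension of an old right run. Its length is therefore at least $2d$. □

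### Layered Sensors

**Theorem 3.** *If the core $\Sigma$ is layered of depth $k$, then $\mathrm{PLAN}(\Sigma)$ is $k$-EXPSPACE-hard.*

*Proof.* For $k=0$, hide the choice of one of several deterministic finite automata in the initial state. Require agent 1 to spell a word that this automaton accepts. This is the PSPACE-complete intersection problem (Kozen 1977).

Let $k\ge1$. Let $[j_1]\subset\dots\subset[j_k]$ be the audiences other than $I$, and put $j_{k+1}=m$. The hidden initial state consists of a position in $[N_0]$, bits $\beta_1,\dots,\beta_k$, and registers $h_1,\dots,h_k$. The initial states form a stock satisfying condition 1. The referee runs $k$ stages and then a simulation.

**Stage $\ell$.** The referee spends the current stock, of length $N_{\ell-1}$. It uses the register $h_\ell$, two readings with audience $[j_\ell]$, and the reader $j_\ell$. The parameter $\lambda$ consists of $\beta_\ell$ and the hidden data of later stages. The bits read form a number $z$, least significant bit first. The referee signals the bits of $z+\beta_\ell$ to agent $j_{\ell+1}$, and finally releases the runs in which this sum overflows.

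Order the surviving pairs $(z,\beta_\ell)$ as

$$(0,0),\ (0,1),\ (1,0),\ (1,1),\ \dots$$

There are $N_\ell=2^{N_{\ell-1}}-1$ of them. They are the positions of the new stock. The referee can recognize the first and the last with finite memory.

Consider the runs supplied by Lemma 5. By part (b), no agent's history depends on the hidden data of later stages. Agent $j_\ell$'s history depends only on $z$. Agent $j_{\ell+1}$ lies outside the audience, so its history depends only on $z+\beta_\ell$. Consecutive positions are thus *linked* alternately by these two agents. Both belong to $[j_{\ell+1}]$, so condition 2 holds for the next stage.

The bit $\beta_\ell$ tells the referee which agent links a run to its predecessor and which to its successor. Under truthful reporting, each of the two agents knows which link it serves.

**Locating the test.** In stage 1 the referee counts rounds. In later stages the count is too large to store, so it uses a token, which starts at the first position. The run holding the token is the one tested.

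At the start of each round, every position with a successor requires the linking agent to announce whether that position holds the token. A wrong announcement is rejected. The successor reads the same agent's announcement and, if it is positive, holds the token in the next round. The stage ends when the token reaches the last position.

Truthful agents can make these announcements, since they know their link and the time. Under any safe policy, Lemma 5(a) preserves the links from round to round. So, by induction along with that lemma, the token is at position $t$ in round $t$ in all the runs it supplies.

**Simulation.** Take a deterministic machine, with its input built in, whose space is a $k$-fold exponential of a polynomial. Choose $N_0$, polynomial in the input length, so that $N_k$ exceeds this space.

Each final position stores one tape square, including the control state if the head is there. In every step, each linking agent announces the contents of the two squares it links. A run is rejected if its own square is misreported. Otherwise it updates its square from the announced neighbors. Acceptance writes a special symbol that spreads to all squares, and a run is released when its square holds that symbol.

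If the machine accepts, truthful agents simulate it and all runs are released. If it does not, then under any safe policy the linked runs follow the true computation, by induction on time. They are never released. The referee has polynomially many states and actions. □

**Corollary 1.** *For every sensor $\Sigma$, the problem $\mathrm{PLAN}(\Sigma)$ is $k$-EXPSPACE-complete if the core of $\Sigma$ is layered of depth $k$, and undecidable otherwise.*

Plan existence in a finite classical problem is decidable. So if the core is not layered, no computable translation to classical planning is both sound and complete.

## Complexity with a Bounded Horizon

**Theorem 4.** *For every sensor $\Sigma$, the problem $\mathrm{BPLAN}(\Sigma)$ is NP-complete if the core is noiseless, PSPACE-complete if the core is public but not noiseless, and NEXP-complete otherwise.*

*Proof.* As before, we assume that $\Sigma$ is a core.

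**Noiseless cores.** A joint policy has only $|b_0|$ runs of length $T$. We guess their actions, and check that they reach the goal and that equal histories receive equal actions. For hardness, hide a clause of a formula in the initial state. Agent 1 spells an assignment, which must satisfy that clause.

**Public cores.** Every agent can identify the $I$-component $C$ of the current reading, and each stimulus has at most one reading in $C$. An alternating machine chooses a decision rule existentially, chooses $C$ universally, and passes to $M\otimes C$. Beliefs never exceed $|b_0|$ worlds, so this takes polynomial time. The problem is therefore in PSPACE.

For hardness, take a formula $\exists y_1\forall z_1\cdots\exists y_n\forall z_n\,\varphi$ with $\varphi$ in conjunctive normal form. Spend an initial stock of length $n+1$, with reader 1 and a clause of $\varphi$ as the parameter. Agent 1 announces $y_t$ before the draw of $z_t$. A run at the last position is released if its clause is satisfied, and rejected otherwise.

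By Lemma 5, every $z$ occurs with every clause, and $y_t$ depends only on $z_1,\dots,z_{t-1}$. So a solution shows that the formula is true. Conversely, a truthful reader knows the bits read in every live run, and can play a winning strategy.

**Other cores.** Membership in NEXP is Theorem 1 of Brafman, Shani and Zilberstein (2013). For hardness we use the NEXP-complete tiling problem from their reduction. It asks for a tiling of a $2^n\times2^n$ board with a given origin tile and given horizontal and vertical compatibility relations. There are two cases.

*Some audience is not $I$.* Choose a reader $r$ in that audience and an agent $j$ outside it. Spend an initial stock of length $2n+1$ to read a board position $z$. The parameter is an offset $\lambda\in\{(0,0),(1,0),(0,1)\}$. The referee signals the bits of $z+\lambda$ to agent $j$, and releases the run if this sum is off the board.

Agents $r$ and $j$ then each name a tile. According to $\lambda$, the tiles must be equal, horizontally compatible or vertically compatible. At $z=(0,0)$, agent $r$ must name the origin tile.

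By Lemma 5(b), agent $r$'s tile depends only on $z$, and agent $j$'s only on $z+\lambda$. So a solution defines a tiling. Conversely, truthful agents can follow any tiling.

*Every audience is $I$.* Now $I$-adjacent readings with the same stimulus are equal. Since $\Sigma$ is not public, there is a sequence of distinct readings $f^0=\gamma_0,\gamma_1,\dots,\gamma_u=f^1$, with consecutive ones adjacent, such that $f^0$ and $f^1$ have the same stimulus $x$.

The initial state hides a register $h$ and a position $p\in\{0,\dots,2n\}$. In round $t\le2n$, position $t$ is tested. Such a run survives if its report is some $\gamma_q$, and the referee stores $q$. All other runs receive the stimulus $x$. They survive if they report $f^0$ or $f^1$, which gives the bit $z_t$.

We claim that after $t$ rounds a safe policy has the following live runs:

- for each $z\in\{0,1\}^t$, a run $w(z)$ at position 0 that has read $z$, and a cell at each position $p>t$ that no agent distinguishes from $w(z)$;
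- for each $s\le t$ and each pair $z,z'$ differing only in that $z_s=0$ and $z'_s=1$, an $I$-path of runs at position $s$. These runs store $q=0,\dots,u$ and have read the other bits of $z$. No agent distinguishes the two ends from $w(z)$ and $w(z')$, respectively.

For the induction step, note that the runs $w(z)$ and the paths form a connected set. Give all of them the same reading $f$ with stimulus $x$. Adjacent runs then report adjacent readings with the same stimulus, so all report the same reading $\pi(f)$.

The automorphism $\alpha_z$ of the cell tested beside $w(z)$ agrees with $\pi$ on these readings. So $\pi$ is a bijection. Extend all untested runs by $\pi^{-1}(f^0)$ and by $\pi^{-1}(f^1)$. The readings $\alpha_z^{-1}(\gamma_q)$ in the tested cell supply the new path. This proves the claim.

Interpret the two halves of $z\in\{0,1\}^{2n}$ as board coordinates in the reflected Gray code. Neighboring squares then differ in one bit. Two codewords that differ only in bit $s$ are consecutive exactly when the part after $s$ is empty or is $10\cdots0$. The earlier word is the one whose bit $s$ equals the parity of the preceding bits. So a run at position $s$ can determine, with polynomially many states, whether its path joins neighboring squares, and in which order.

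Finally, each agent names a tile, followed by a pair of tiles for each $s\le2n$. At position $s\ge1$ the referee checks that:

- all agents name the same $s$-th pair;
- agent 1's tile is the first member of this pair if $q=0$, and the second if $q=u$;
- the pair is compatible if the path joins neighboring squares.

At position 0 with $z=0$, it checks that agent 1 names the origin tile.

In a solution, the $s$-th pair is constant along each path of position $s$. So agent 1's tiles in the runs $w(z)$ form a tiling.

Conversely, let the agents report truthfully. Agent $i$ sets $\hat z_t=1$ if it observed $f_i^1$ in round $t$, and $\hat z_t=0$ otherwise. It names the tile at $\hat z$. Its $s$-th pair consists of the tiles at $\hat z$ with bit $s$ set to 0 and to 1. Since $f^0$ and $f^1$ differ at every agent, all checks pass. □

The classification is simple to apply when the agents' errors are independent, meaning that the readings of each stimulus form a product set. Repeatedly delete an observation of an agent if another of its observations is compatible with all the stimuli that the first is compatible with. Call the agent *noisy* if some stimulus still allows it two observations.

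**Corollary 2.** *Let $m\ge2$, and let the errors of $\Sigma$ be independent. With no noisy agent, $\mathrm{BPLAN}(\Sigma)$ is NP-complete and $\mathrm{PLAN}(\Sigma)$ is PSPACE-complete. With one, they are NEXP-complete and EXPSPACE-complete. With two or more, they are NEXP-complete and undecidable.*

*Proof.* Each deletion is realized by an endomorphism. An endomorphism sends each observation to one compatible with at least the same stimuli, so what remains is a core. With one noisy agent, numbered first, this core is layered of depth 1. Two noisy agents give two distinct singleton audiences, so the core is not layered. □

## Conclusion

For flat QDec-POMDPs with deterministic transitions, absorbing goals and unrestricted noise-free signals, the core of the sensor determines the complexity of planning. With a bounded horizon, deterministic transitions bring the problem into PSPACE when all remaining noise is public, and leave it NEXP-complete for every other sensor. With an unbounded horizon, a sound and complete compilation to classical planning exists exactly when the core is layered. Each non-public layer then costs one exponential.

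The results concern guaranteed success in explicitly given models. They do not address success probabilities, for which noise that can be ignored in the worst case may still be informative. They also leave open the corresponding classification for factored models, and for domains that restrict the noise-free signals.
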